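# What Pressure Measurements Determine About Rotating Stall in the Moore–Greitzer PDE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-state Moore–Greitzer compressor model, the plenum pressure determines the stall amplitude except at one value of the mean flow. We ask whether, in the underlying PDE, it determines the *shape* of the stall cell. For a polynomial characteristic of degree at least two and a nowhere analytic throttle input, we classify all pairs of compressors and flows that produce the same pressure on a time interval. With duct inertia and known parameters, the flow is determined up to rotation. With unknown parameters, a stalled record also determines the characteristic and all the parameters, up to a rescaling that changes the number of cells. Some analytic inputs fail on short intervals. However, for the standard cubic with duct inertia and known parameters, and for almost every positive viscosity and transport speed, no condition on the input is needed during regulation. A flow that tends to the peak with its first harmonic dominant is determined up to rotation by its full pressure record.

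## 1 Introduction and Problem Description

This paper concerns the inference of rotating stall from a sensor with no angular resolution. A stall cell is a nonuniform flow pattern travelling around a compressor annulus, and it is normally measured by a ring of probes. Maggiore and Passino [12] showed that the ring is unnecessary in the three-state truncation (MG3) of the Moore–Greitzer equations [13]. Given the throttle input, the plenum pressure and two of its derivatives determine the state whenever the mean flow $\Phi$ is nonzero. In MG3, however, the cell is a sinusoid by assumption, so only its amplitude is unknown.

Related work falls into three groups.

1. *Pressure feedback for MG3.* Besides [12], there is the global design of Arcak and Kokotović [1], which treats stall as unmodeled dynamics.
2. *Control and identification of the PDE.* The controller in [2] requires information on the stall profile, and the reduced models in [14] are learned from snapshots of the whole flow. In the linearization at uniform flow, stall decouples from the pressure [4].
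3. *Nonlinear observability.* For finite-dimensional analytic systems, a generic input separates all states that any input separates [15, 16]; see also [8]. These theorems do not say which states can be separated. For PDEs, symmetries give obstructions to observability [10].

We know of no earlier result on which stall profiles the pressure can distinguish. Theorem 1 answers this question completely for nowhere analytic inputs, even when the compressor is unknown. Theorem 2 treats arbitrary inputs, including a fixed throttle, during convergence to the peak. Both are uniqueness theorems for exact data. We do not give an observer or a noise estimate.

Write the flow as $\Phi(t)+g(\theta,t)$, where $g=\sum_{n\ne0}g_ne^{in\theta}$ is real. Let $\langle\cdot\rangle$ denote the average over $\theta\in\mathbb R/2\pi\mathbb Z$. The model is (see [2, 13, 14])

$$
\begin{aligned}
l\dot\Phi&=\langle f(\Phi+g)\rangle-\Psi,\\
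\beta^2\dot\Psi&=\Phi-\Phi_T,\\
g_t&=K\big(\nu g_{\theta\theta}-cg_\theta+f(\Phi+g)\big),
\end{aligned}
\tag{1}
$$

where

$$
Ke^{in\theta}=\kappa_ne^{in\theta},\qquad \kappa_0=0,\qquad \kappa_n=\frac{|n|}{\mu|n|+m}\quad(n\neq0).
$$

The throttle flow $\Phi_T$ is a known continuous input, and the pressure rise $\Psi$ is the output. We assume $l,\beta,\mu,c>0$. The duct inertia $m$ and the viscosity $\nu$ are nonnegative. The original equations have $m>0=\nu$, while the model in [4] has $m=0<\nu$. Solutions are mild solutions on an open interval $J$, with $g\in C(J;H^1)$.

The characteristic $f$ is a real polynomial of degree at least two. (If $f$ is affine, the pressure does not depend on $g$.) The standard choice is

$$
f(v)=\Psi_{C_0}+1+\tfrac32v-\tfrac12v^3, \tag{2}
$$

whose peak is at $v=1$. With $l=1$ and $\nu=0$, projection onto $g=2\sqrt R\cos(\theta-\theta_0)$ gives MG3 with $\sigma=3\kappa_1$.

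From now on, each flow is viewed in the frame rotating at its own speed $c/\mu$. The last equation of (1) becomes

$$
g_t=\Lambda g+Kf(\Phi+g),\qquad \Lambda e^{in\theta}=\lambda_ne^{in\theta}, \tag{3}
$$

with

$$
\lambda_n=-\gamma_n+i\omega\,\mathrm{sgn}(n)\kappa_n,\qquad \gamma_n=\nu n^2\kappa_n,\qquad \omega=cm/\mu .
$$

For $n\ge1$, the sequence $\kappa_n$ is nondecreasing and $\kappa_n/n$ is strictly decreasing. Hence

$$
\kappa_{n_1}+\dots+\kappa_{n_k}>\kappa_{n_1+\dots+n_k}\qquad(k\ge2,\ n_j\ne0). \tag{4}
$$

When $m>0$, the sequence is also strictly increasing and strictly concave.

## 2 Observability Under Throttle Probing

We use the algebra norms $\|g\|_r=\sum(1+|n|)^r|g_n|$ and write $\|g\|=\|g\|_0$. Note that $\|g\|\le C\|g\|_{H^1}$. The diagonal operator $\Lambda$ generates an analytic semigroup in each of these norms. We begin with three standard facts.

**Lemma 1.**

(a) *A solution of (3) is $C^1$ in time in the norm $\|\cdot\|_0$, and in every $\|\cdot\|_r$ if $\nu>0$. If $m=0<\nu$, its Fourier coefficients decay exponentially in $|n|$ at each time.*

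(b) *Two solutions of (3) with the same coefficients and the same $\Phi$ that agree at one time agree on $J$.*

(c) *Let $L$ generate an analytic semigroup on a Banach space, and let $F$ be analytic from an open subset of that space into the space. Then a mild solution of $\dot x=Lx+F(x)$ on an open interval is analytic in time.*

*Proof.* For $\nu=0$, equation (3) is an ODE in a Banach algebra, which gives (a) and (b).

For $\nu>0$, the semigroup gains one derivative at cost $O(t^{-1/2})$, so Duhamel's formula gives the regularity in (a). Exponential decay follows as in [7]. Solve (3) from an earlier time $t_1$ by contraction in the norm $\sup_t\sum e^{\nu|n|(t-t_1)/\mu}|g_n(t)|$, using $|n|\le n^2$. The existence time is locally uniform in $t_1$.

In (b), the difference $w$ satisfies $\|w_t-\nu Kw_{\theta\theta}\|_{L^2}\le C\|w\|_{L^2}$ on compact intervals. The operator $-\nu K\partial_\theta^2$ is self-adjoint and nonnegative, so this inequality has forward and backward uniqueness [17, Ch. III, §6].

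Part (c) is in [9, §3.4]. ∎

By (b), a nonzero solution has a least period $2\pi/d$ that does not depend on time. We call $d$ its number of cells. The substitution

$$
g(\theta,t)\mapsto g(\theta/d,t),\qquad (m,c,\nu)\mapsto(m/d,\;cd,\;\nu d^2) \tag{5}
$$

produces a one-cell solution of another compressor, with the same $\Phi$, $\Psi$ and $\Phi_T$. We call this *reduction*. Tildes will mark a second compressor and its solution. A function is *nowhere analytic* if it is analytic on no subinterval.

**Theorem 1.** *Consider solutions of two systems (1), with possibly different parameters and polynomial characteristics of degree at least two. Suppose both are driven on $J$ by the same nowhere analytic input. Then $\Psi=\tilde\Psi$ on $J$ if and only if both of the following hold.*

1. *$(l,\beta,f)=(\tilde l,\tilde\beta,\tilde f)$, and $(\Phi,\Psi)=(\tilde\Phi,\tilde\Psi)$ at one time.*
2. *Either $g=\tilde g=0$, or both are nonzero and, after reduction, $(\mu,m,\nu)=(\tilde\mu,\tilde m,\tilde\nu)$ and the applicable statement below holds.*

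   (i) *If $m>0$: $c=\tilde c$ and $\tilde g(\theta,t)=g(\theta+\theta_0,t)$ for a constant $\theta_0$.*

   (ii) *If $m=0<\nu$: $\tilde g(\theta,t)=g(\pm\theta+\theta_0,t)$ for a fixed sign and a constant $\theta_0$.*

   (iii) *If $m=\nu=0$: $g(\cdot,t)$ and $\tilde g(\cdot,t)$ have the same distribution of values for every $t$.*

For a known compressor with $m>0$, the equality $m/d=m/\tilde d$ fixes the number of cells. Only the rotation is then undetermined.

The proof studies the polynomial identities satisfied by $z=(g,\tilde g)$. In Lemmas 2 and 3 we assume that $\Psi=\tilde\Psi$ and that the common input is nowhere analytic.

Let $E_r$ be the space of pairs in which a component has the norm $\|\cdot\|_r$ if its viscosity is positive, and $\|\cdot\|_0$ otherwise. Let $\mathcal P$ consist of the complex-valued polynomials that are continuous on some $E_r$. The norms are of $\ell^1$ type, so each $h\in\mathcal P$ is an absolutely convergent series $\sum h_\alpha z^\alpha$ of monomials of bounded degree in the variables $g_n,\tilde g_n$. Define

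$$
\mathcal I=\{h\in\mathcal P:\ h(z(t))=0\text{ for all }t\in J\}.
$$

For $s\in\mathbb R$, define derivations by

$$
\begin{aligned}
Ag_n&=\kappa_ng_n, &\qquad \Lambda g_n&=\lambda_ng_n,\\
Qg_n&=\kappa_n(g^2)_n, & X_sg_n&=\lambda_ng_n+\kappa_n\big(f(s+g)\big)_n,
\end{aligned}
$$

and by the same formulas with tildes on $\tilde g_n$. Each is differentiation along a continuous polynomial map $E_{r+2}\to E_r$, so each preserves $\mathcal P$. Along the solutions,

$$
\tfrac{d}{dt}h(z(t))=(X_{\Phi(t)}h)(z(t)).
$$

The first step replaces the actual mean flow by an arbitrary constant. Its principle comes from the theory of universal inputs [8, 16]: an input that maintains an accidental identity must be a feedback of the two states.

**Lemma 2.** *We have $\beta=\tilde\beta$, $l=\tilde l$ and $\Phi=\tilde\Phi$. For every $s\in\mathbb R$,*

$$
\langle f(s+g)\rangle-\langle\tilde f(s+\tilde g)\rangle\in\mathcal I,\qquad X_s\mathcal I\subset\mathcal I. \tag{6}
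$$

*Proof.* The pair $(\Phi,g)$ is analytic on no subinterval. Otherwise the first two equations of (1) would make $\Psi$, and then $\Phi_T$, analytic there.

If $\beta\neq\tilde\beta$, then $\dot\Psi=(\Phi-\tilde\Phi)/(\beta^2-\tilde\beta^2)$. Thus $(\Psi,\Phi,\tilde\Phi,z)$ solves an autonomous system and is analytic by Lemma 1(c), a contradiction. So $\beta=\tilde\beta$, and hence $\Phi=\tilde\Phi$. Next,

$$
(l-\tilde l)\dot\Phi=\langle f(\Phi+g)\rangle-\langle\tilde f(\Phi+\tilde g)\rangle .
$$

If $l\ne\tilde l$, then $(\Phi,z)$ solves an autonomous system, with the same contradiction. So $l=\tilde l$ and the right side vanishes.

It remains to prove the following claim. Let $q(s,z)$ be a polynomial in $s$ with coefficients in $\mathcal P$. If $q(\Phi(t),z(t))\equiv0$, then $q(s,z(t))\equiv0$ for every $s$.

We may assume that $q$ is real. If the claim fails, there is a least $k\ge1$ such that $\partial_s^kq(\Phi,z)$ is nonzero at some time. Near that time, the implicit function theorem applied to $\partial_s^{k-1}q=0$ gives $\Phi=F(z)$, with $F$ analytic on an open subset of some $E_r$. Then $z$ solves an autonomous system, so $z$ and $\Phi$ are analytic there. This contradiction proves the claim.

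Apply the claim to the difference of averages above, and to $X_sh$ for $h\in\mathcal I$. ∎

Every monomial is an eigenvector of both $A$ and $\Lambda$. We call the two eigenvalues its *weight* and its *exponent*. A weight component of $h$ is the sum of all its terms with one given weight. Exponent components are defined in the same way.

**Lemma 3.**

(a) *$f=\tilde f$, and $h_0:=\langle g^2\rangle-\langle\tilde g^2\rangle$ belongs to $\mathcal I$.*

(b) *If $h\in\mathcal I$, then $\mathcal I$ contains $\Lambda h$, $Qh$ and every weight component of $h$.*

(c) *$\mathcal I$ contains every exponent component of $h\in\mathcal I$ if $h$ is a finite sum, or if $m=\tilde m=0$ and $\nu,\tilde\nu>0$.*

*Proof.* We may take coefficients of powers of $s$ in (6). The highest power in the first relation shows that $f$ and $\tilde f$ have the same degree $p$ and the same leading coefficient $f_p$. Since $p\ge2$, the coefficient of $s^{p-1}$ in $X_s$ is $pf_pA$. Thus $A\mathcal I\subset\mathcal I$.

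Fix $h\in\mathcal I$ and $t\in J$. Place a mass $h_\alpha z^\alpha(t)$ at the weight of each monomial. This gives a finite complex measure, whose support is bounded because the degree and the $\kappa_n,\tilde\kappa_n$ are bounded. Its moments are $(A^kh)(z(t))=0$, so it vanishes by the Weierstrass theorem. Hence all weight components of $h$ lie in $\mathcal I$.

The weight-zero component of the first expression in (6) is $f(s)-\tilde f(s)$. So $f=\tilde f$, and we write $f(s)=\sum f_js^j$. The coefficient of $s^{p-2}$ in that expression is now $\binom p2f_ph_0$. This proves (a).

Let $h\in\mathcal I$ have a single weight $\rho$. By (4), the nonlinear terms of $X_0$ strictly increase weight. The weight-$\rho$ component of $X_0h$ is therefore $\Lambda h+f_1\rho h$, so $\Lambda h\in\mathcal I$. Summing over weights gives $\Lambda\mathcal I\subset\mathcal I$. The coefficient of $s^{p-2}$ in $X_s-\Lambda$ is $\binom p2f_pQ+(p-1)f_{p-1}A$, so $Q\mathcal I\subset\mathcal I$. This proves (b).

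For a finite sum, each exponent component is obtained by applying a polynomial in $\Lambda$. In the other case of (c), the exponents are $-\xi_\alpha^2$, where $\xi_\alpha\geq0$ is at most a constant times the sum of the absolute values of the indices. By Lemma 1(a), for fixed $t$ the function

$$
y\mapsto\sum_\alpha h_\alpha z^\alpha(t)\cos(\xi_\alpha y)
$$

is holomorphic in a strip about the real axis. It is even, and its derivative of order $2k$ at zero is $(\Lambda^kh)(z(t))=0$. It therefore vanishes. Uniqueness of the coefficients of an absolutely convergent trigonometric series gives (c). ∎

To recover phases, we need the harmonics to be nonzero. The dynamics ensure this.

**Lemma 4.** *Suppose that $m+\nu>0$, the input is nowhere analytic, and $g$ has one cell. Then, for $t$ outside a meagre subset of $J$, we have $g_n(t)\ne0$ for all $n\ne0$.*

*Proof.* The zero set of each $g_n$ is closed, so its boundary is nowhere dense. Let $t_0$ lie in none of these boundaries, and suppose that $g_n(t_0)=0$ for some $n>0$. Then $g_n$ vanishes on an interval about $t_0$. Apply Lemma 3 on that interval to two copies of the solution. Since $Qg_n\in\mathcal I$,

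$$
\sum_{j+k=n}g_jg_k\in\mathcal I .
$$

We show that each product lies in $\mathcal I$ separately. If $m=0$, its exponent $-\nu(j^2+k^2)/\mu$ determines the unordered pair $\{j,k\}$, and Lemma 3(c) applies.

If $m>0$, there are two families of pairs:

$$
\{j,n-j\}\quad(1\le j\le n/2),\qquad\qquad\{-j,n+j\}\quad(j\ge1). \tag{7}
$$

Weight increases strictly with $j$ in each family, by concavity in the first and monotonicity in the second. A component of weight $\rho$ thus contains at most one pair from each family. The imaginary part of the exponent is $\omega\rho$ in the first family and $\omega(\kappa_{n+j}-\kappa_j)<\omega\rho$ in the second. Lemma 3(b) and (c) therefore separate the products.

It follows that $\{0\}\cup\{n:g_n(t_0)\neq0\}$ is closed under addition. It is also symmetric, so it is a subgroup of $\mathbb Z$. Since $g$ has one cell, it is all of $\mathbb Z$. ∎

*Proof of Theorem 1.* Under conditions 1 and 2, $\langle f(s+g)\rangle=\langle f(s+\tilde g)\rangle$ for all $s$ and $t$. The pairs $(\Phi,\Psi)$ and $(\tilde\Phi,\tilde\Psi)$ then solve the same ODE, so they coincide.

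Conversely, let $\Psi=\tilde\Psi$. Lemmas 2 and 3 give condition 1 and show that $g=0$ if and only if $\tilde g=0$. Assume that both are nonzero and reduced. The weight components of $h_0$ give

$$
\{\kappa_n:g_n\not\equiv0\}=\{\tilde\kappa_n:\tilde g_n\not\equiv0\}.
$$

If $m>0$, the left side is the whole sequence $\kappa_1<\kappa_2<\cdots$, by Lemma 4. If $m=0$, it is the single point $1/\mu$. The same applies on the right. Hence $\kappa_n=\tilde\kappa_n$ for all $n$, so $\mu=\tilde\mu$ and $m=\tilde m$. From $\Lambda h_0\in\mathcal I$ we get

$$
\sum\nu n^2\kappa_n|g_n|^2=\sum\tilde\nu n^2\kappa_n|\tilde g_n|^2. \tag{8}
$$

In particular, $\nu=0$ if and only if $\tilde\nu=0$.

*Case $m>0$.* The weight components of $h_0$ give $|g_n|=|\tilde g_n|$ for all $n$. Then (8) gives $\nu=\tilde\nu$.

For $n\ge2$, put $T_n=g_1g_{n-1}g_{-n}$. The unique pair of least weight in (7) is $\{1,n-1\}$. The least-weight component of $Q(|g_n|^2-|\tilde g_n|^2)$ therefore gives

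$$
T_n+\overline{T_n}-\tilde T_n-\overline{\tilde T_n}\in\mathcal I .
$$

The four exponents have the same real part. Their imaginary parts are, in order,

$$
\omega\delta_n,\quad-\omega\delta_n,\quad\tilde\omega\delta_n,\quad-\tilde\omega\delta_n,\qquad\text{where }\delta_n=\kappa_1+\kappa_{n-1}-\kappa_n>0 .
$$

If $\omega\ne\tilde\omega$, Lemma 3(c) gives $T_n\in\mathcal I$, contrary to Lemma 4. So $c=\tilde c$, and Lemma 3(c) gives $T_n=\tilde T_n$ on $J$.

We finish with the phase recursion used in bispectral imaging [3]. Choose $t_0$ as in Lemma 4, and rotate $\tilde g$ so that $\tilde g_1(t_0)=g_1(t_0)$. Rotation does not change $\tilde T_n$. The identities $T_n=\tilde T_n$ give $\tilde g_n(t_0)=g_n(t_0)$ for $n=2,3,\dots$ in turn. Lemma 1(b) proves (i).

*Case $m=0<\nu$.* The exponent components of $h_0$, together with Lemma 4, show that $\{\nu n^2\}_{n\ge1}=\{\tilde\nu n^2\}_{n\ge1}$. Thus $\nu=\tilde\nu$ and $|g_n|=|\tilde g_n|$.

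The component of $Q(|g_2|^2-|\tilde g_2|^2)$ with exponent $-6\nu/\mu$ gives $\operatorname{Re}T_2=\operatorname{Re}\tilde T_2$. The moduli also agree, so at each time $\tilde T_2$ equals $T_2$ or $\overline{T_2}$. One of these two closed conditions holds on a subinterval. Restrict to it, and reflect $\tilde g$ if necessary, so that $T_2-\tilde T_2\in\mathcal I$. Now

$$
\mu QT_2=4\sum_{j\ge1}g_1g_{-2}g_{-j}g_{j+1}+g_1^2g_{-1}^2+2\sum_{k\ge1}g_1^2g_kg_{-k-2}.
$$

The sums of squared indices in these terms are $6+2j(j+1)$, $4$ and $6+2k(k+2)$. They are all distinct, because $k(k+1)<k(k+2)<(k+1)(k+2)$. By Lemma 3(c), each $g_1g_{-2}g_{-j}g_{j+1}$ equals its counterpart with tildes.

Choose $t_0$ in the subinterval and rotate as before. The identity $T_2=\tilde T_2$ matches the second harmonics at $t_0$. The new identities match all the others in turn. Lemma 1(b) proves (ii) on the original interval.

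*Case $m=\nu=0$.* The moments $M_k=\langle g^k\rangle$ satisfy

$$
\mu QM_k=k(M_{k+1}-M_2M_{k-1}).
$$

We have $M_1=\tilde M_1=0$ and $M_2=\tilde M_2$. By Lemma 3(b) and induction, all the moments agree. The profiles are bounded, so their distributions agree. ∎

**Remark 1.** Every ambiguity in Theorem 1 occurs. Rotations are symmetries of (3), and so are reflections when $m=0$. When $m=\nu=0$, we have $g(\cdot,t)=\chi_t\circ g(\cdot,t_0)$, where $\chi_t$ is the flow of the scalar equation $\mu\dot\chi=f(\Phi+\chi)-\langle f(\Phi+g)\rangle$. Composing $\chi_t$ with any $H^1$ profile having the same distribution as $g(\cdot,t_0)$ gives another solution.

**Remark 2.** An arbitrarily small smooth dither satisfies the hypothesis on the input. Take

$$
e(t)=\sum_{k\ge1}2^{-k^2}\cos(2^kt).
$$

Its Fourier coefficients do not decay exponentially, so it fails to be analytic somewhere. Translation by a dyadic rational multiple of $2\pi$ changes it by a trigonometric polynomial, so it is nowhere analytic.

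The same holds for $\Phi_T=F(\Psi)+\epsilon e$, for any analytic feedback $F$ and any $\epsilon\neq0$. Indeed, if $\Phi_T$ were analytic on an interval, Lemma 1(c), with time added as a state, would make $\Psi$ analytic there. Then $e$ would be analytic there too.

## 3 Observability During Regulation to the Peak

We now remove the hypothesis on the input and consider the control objective of [12], convergence to the peak. Throughout this section $m,\nu>0$. We say that harmonic $n\ge1$ *dominates* a nonzero profile $w$ if $2|w_n(t)|/\|w(t)\|\to1$ as $t\to\infty$.

**Theorem 2.** *Let $f$ be the cubic (2), and fix $\mu,m>0$. For all $(\nu,c)\in(0,\infty)^2$ outside a Lebesgue null set, and all $l,\beta>0$, the following holds.*

*Suppose that two solutions of this system on $(0,\infty)$ have the same continuous input and the same pressure. Suppose that the first satisfies $\Phi\to1$ and $g\to0$ in $H^1$, with the first harmonic dominant. Then $\tilde\Phi=\Phi$ and $\tilde g(\theta,t)=g(\theta+\theta_0,t)$ for all $t>0$ and some constant $\theta_0$.*

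Nothing is assumed about the size of either initial state, or about the convergence of the second solution. The next lemma shows that some harmonic always dominates. The hypothesis asks that it be the least damped one. The lemma is a simple case of the spectral asymptotics of parabolic equations (compare [6]).

**Lemma 5.** *Let $w$ have zero mean and solve $w_t=\Lambda w+K((a+b)w)$, with $w(t)\neq0$ for all $t$. Suppose that the scalar $a(t)$ and the norm $\|b(t)\|$ tend to zero. Then some harmonic $n$ dominates $w$, and*

$$
\dot w_n/w_n=\lambda_n+\kappa_na+O(\|b\|). \tag{9}
$$

*Proof.* Put $\delta=(|a|+\|b\|)/\mu$ and

$$
r_n=\sum_{|k|>n}|w_k|\Big/\sum_{|k|\le n}|w_k| .
$$

Since $\gamma_{n+1}-\gamma_n\ge\gamma_1$, we have almost everywhere

$$
\dot r_n\le-\gamma_1r_n+4\delta\quad\text{when }r_n\le1,\qquad
\tfrac{d}{dt}r_n^{-1}\ge\gamma_1r_n^{-1}-4\delta\quad\text{when }r_n\ge1 .
$$

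Choose $t_1$ after which $\delta<\gamma_1/8$. If $r_n\le1$ at some time $t\ge t_1$, this inequality persists and $r_n\to0$. This happens for all large $n$; take the least $n$ for which it happens.

If $n>1$, then $r_{n-1}^{-1}<1$ for all $t\ge t_1$. The second inequality then forces $r_{n-1}^{-1}(t)\le4\sup_{\tau\ge t}\delta(\tau)/\gamma_1\to0$. So harmonic $n$ dominates. Equation (9) follows from the equation for $w_n$. ∎

We also use an elementary fact: a bounded solution of $\dot y=(\zeta+o(1))y+F+o(1)$, with constants $F$ and $\zeta$ and $\operatorname{Re}\zeta\neq0$, tends to $-F/\zeta$.

*Proof of Theorem 2.* Suppose the two flows differ mainly in harmonic $n$. We show that the first harmonic carries this difference down to the mean in $n$ steps, where it appears in the pressure.

*Step 1: the second solution decays.* The first two equations of (1) give $\tilde\Phi=\Phi$ and $\langle f(\Phi+g)\rangle=\langle f(\Phi+\tilde g)\rangle$. For the cubic, this says

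$$
D:=3\Phi\langle g^2\rangle+\langle g^3\rangle=3\Phi\langle\tilde g^2\rangle+\langle\tilde g^3\rangle . \tag{10}
$$

Put $a=f'(\Phi)$. Both $a$ and $D$ tend to zero. From (3),

$$
\tfrac12\tfrac d{dt}\langle\tilde gK^{-1}\tilde g\rangle
=-\nu\langle\tilde g_\theta^2\rangle+a\langle\tilde g^2\rangle-\tfrac12\big\langle(\tilde g^2+3\Phi\tilde g)^2\big\rangle+\tfrac32\Phi D .
$$

Since $\mu\le\kappa_n^{-1}\le\mu+m$, it follows that $\tilde g\to0$ in $L^2$. Since $f'\le3/2$, we also have

$$
\tfrac12\tfrac d{dt}\langle\tilde g_\theta K^{-1}\tilde g_\theta\rangle
\le-\nu\langle\tilde g_{\theta\theta}^2\rangle+\tfrac32\langle\tilde g_\theta^2\rangle
\le-\langle\tilde g_\theta^2\rangle+C\langle\tilde g^2\rangle .
$$

So $\tilde g\to0$ in $H^1$.

*Step 2: choice of the rotation.* By (10), $\langle\tilde g^2\rangle/\langle g^2\rangle\to1$. Lemma 5 applies to $g$, with $b=-\frac32\Phi g-\frac12g^2$, and likewise to $\tilde g$. Comparing decay rates shows that the first harmonic dominates $\tilde g$ as well.

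Put $\varepsilon=|g_1|$, so that $\dot\varepsilon/\varepsilon\to-\gamma_1$. By (9), the logarithmic derivative of $\tilde g_1/g_1$ is $O(\varepsilon)$, which is integrable. The ratio therefore converges, and its limit has modulus one. Rotate $\tilde g$ so that the limit is $1$.

The difference $w=g-\tilde g$ solves the equation of Lemma 5 with

$$
b=-\tfrac32\Phi(g+\tilde g)-\tfrac12(g^2+g\tilde g+\tilde g^2),\qquad\|b\|=O(\varepsilon).
$$

Moreover, (10) says that $\langle bw\rangle=0$.

Suppose that $w\not\equiv0$. By Lemmas 1(b) and 5, some harmonic $n$ dominates $w$. If $n=1$, then (9) gives $w_1/g_1$ a nonzero limit, contrary to the choice of rotation. So $n\ge2$.

*Step 3: the harmonics of $g$ and $b$.* We claim that

$$
\sum_{|k|\ge j}|g_k|=O(\varepsilon^j)\qquad(j\ge1). \tag{11}
$$

This holds for $j=1$. Assume it for all smaller values than $j$, and consider the quadratic and cubic products that force the harmonics $|k|\ge j$. Those containing an index of size at least $j$ total $O(\varepsilon\cdot\varepsilon^{j-1})$. The others are finite in number, and each is $O(\varepsilon^j)$. Thus $y=\varepsilon^{-j}\sum_{|k|\ge j}|g_k|$ satisfies

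$$
\dot y\le-(\gamma_j-j\gamma_1+o(1))y+O(1).
$$

Since $\gamma_j>j\gamma_1$, the function $y$ is bounded. This proves (11).

At order $\varepsilon^j$, only products with all indices positive contribute to the equation for $g_j$. By induction, $g_j/g_1^j\to U_j$, where the formal series $U=\sum_{j\ge1}U_jx^j$ is defined by

$$
U_1=1,\qquad U_j=\frac{\kappa_j\,[-\frac32U^2-\frac12U^3]_j}{j\lambda_1-\lambda_j}\quad(j\ge2). \tag{12}
$$

Here $[\cdot]_j$ is the coefficient of $x^j$. The same bounds and limits hold for $\tilde g$. Consequently, for $j\ge1$,

$$
\sum_{|k|\ge j}|b_k|=O(\varepsilon^j),\qquad b_j/g_1^j\to B_j:=[-3U-\tfrac32U^2]_j . \tag{13}
$$

*Step 4: the harmonics of $w$.* Put $\eta=|w_n|$, and call $\big||k|-n\big|$ the distance of harmonic $k$. Let $S_j$ be the sum of $|w_k|$ over the harmonics at distance at least $j$. We claim that

$$
S_j=O(\varepsilon^j\eta)\qquad(j\ge0). \tag{14}
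$$

This holds for $j=0$. Assume it for all smaller values than $j$, and consider the part of $bw$ at distance at least $j$. By (13), a harmonic of $w$ at distance $q<j$ contributes $O(\varepsilon^{j-q}\varepsilon^q\eta)$. The remaining harmonics contribute at most $\|b\|S_{j-1}$. The total is $O(\varepsilon^j\eta)$.

For the high harmonics, $y=\sum_{|k|\ge n+j}|w_k|/(\varepsilon^j\eta)$ satisfies

$$
\dot y\le-(\gamma_{n+j}-\gamma_n-j\gamma_1+o(1))y+O(1).
$$

It is bounded because $\gamma_{n+j}>\gamma_n+j\gamma_1$.

For a low harmonic $1\le k\le n-j$, the ratio $y=|w_k|/(\varepsilon^j\eta)$ satisfies

$$
\dot y\ge(\gamma_n+j\gamma_1-\gamma_k+o(1))y-O(1).
$$

If it were unbounded, it would grow at an exponential rate greater than $\gamma_1$. But the induction hypothesis gives $y=O(1/\varepsilon)$. This proves (14).

Now let $1\le j<n$. A term $b_{j-n-k}w_k$ of $(bw)_{j-n}$ is $O(\varepsilon^N\eta)$, where $N=|j-n-k|+\big||k|-n\big|$. We have $N>j$ unless $-n\le k\le j-n$. The term with $k=j-n$ has the extra factor $b_0=O(\varepsilon)$. Using (14) for the tail of the sum, we obtain

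$$
(bw)_{j-n}=\sum_{q=1}^jb_qw_{j-q-n}+O(\varepsilon^{j+1}\eta).
$$

By induction, the bounded ratios $w_{j-n}/(g_1^jw_{-n})$ converge to numbers $V_j$ given by

$$
V_0=1,\qquad V_j=\frac{\kappa_{n-j}\sum_{q=1}^jB_qV_{j-q}}{j\lambda_1+\lambda_{-n}-\lambda_{j-n}}\quad(1\le j<n). \tag{15}
$$

The elementary fact applies because the real parts of these denominators are negative.

In the mean of $bw$, only the harmonics $1\le|k|\le n$ contribute at order $\varepsilon^n\eta$. Hence

$$
0=\langle bw\rangle=2\operatorname{Re}\big(C_n\,g_1^nw_{-n}\big)+o(\varepsilon^n\eta),\qquad C_n:=\sum_{q=1}^nB_qV_{n-q}.
$$

The number $g_1^nw_{-n}$ has modulus $\varepsilon^n\eta$. Its argument turns at a speed tending to $\omega(n\kappa_1-\kappa_n)>0$. Therefore $C_n=0$.

*Step 5: the exceptional set.* With $\mu$ and $m$ fixed, (12), (13) and (15) define $C_n$ as a rational function of $(\nu,\omega)$ alone. The imaginary parts of the denominators are

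$$
\omega(j\kappa_1-\kappa_j)\qquad\text{and}\qquad\omega(j\kappa_1+\kappa_{n-j}-\kappa_n).
$$

Both are positive by (4). So $C_n$ is real analytic on $\mathbb R\times(0,\infty)$.

Evaluate it at $\nu=0$, where each denominator is $i\omega$ times a positive constant. By induction, the quantities below are real polynomials in $1/(i\omega)$. The cubic term in (12) and the quadratic term in (13) affect only their lower-order coefficients.

| Quantity | Degree | Sign of leading coefficient |
|---|---|---|
| $U_j$ | $j-1$ | $(-1)^{j-1}$ |
| $B_j$ | $j-1$ | $(-1)^j$ |
| $V_j$ | $j$ | $(-1)^j$ |

Every summand of $C_n$ thus has degree $n-1$ and leading sign $(-1)^n$. So $C_n\not\equiv0$, and its zero set is null. Exclude the union of these sets over $n\ge2$, recalling that $\omega=cm/\mu$. For all remaining parameters, Step 4 gives a contradiction. Hence $w\equiv0$. ∎

**Remark 3.** Theorem 2 includes a fixed throttle. Let $\Phi_T=F(\Psi)$ be a smooth throttle characteristic through the peak, with $F'>0$. Since $\nu>0$, linearization shows that the peak is locally exponentially stable. By the proof of Lemma 5, the hypotheses hold for every sufficiently close initial state with $g\ne0$ and $2|g_1|\ge\|g\|/2$. The theorem also applies to any other controller, along each trajectory that it brings to the peak with the first harmonic dominant.

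## 4 Examples of Unobservable Motions

On short intervals, the hypothesis on the input in Theorem 1 cannot be dropped. The following result also explains the singular value $\Phi=0$ of MG3.

**Proposition 1.** *Let $f$ be the cubic (2), and fix any admissible parameters. Let $g^0,\tilde g^0\in H^1$ have zero mean and different mean squares. Then, on some interval $(0,T)$, there are two solutions with these initial profiles that have the same analytic input and the same pressure. Their common mean flow is*

$$
\Phi=-\frac{\langle g^3\rangle-\langle\tilde g^3\rangle}{3\big(\langle g^2\rangle-\langle\tilde g^2\rangle\big)}. \tag{16}
$$

*Proof.* Substitute (16) into two copies of (3). The resulting autonomous system has a local solution, which is analytic for $t>0$ by Lemma 1(c). Equation (16) is equivalent to the equality in (10), so $\langle f(\Phi+g)\rangle=\langle f(\Phi+\tilde g)\rangle$. Define

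$$
\Psi=\langle f(\Phi+g)\rangle-l\dot\Phi,\qquad\Phi_T=\Phi-\beta^2\dot\Psi .
$$

Both profiles then give solutions of (1). ∎

Sinusoids have zero third moment. In MG3, formula (16) therefore reduces to $\Phi=0$, the singular value found in [12].

In the PDE, such motions start at every positive mean flow $\Phi_0$, including the peak, with arbitrarily small stall. For $0<\epsilon<4\Phi_0$, take

$$
g^0=\epsilon(\cos\theta-\cos2\theta),\qquad
\tilde g^0=\Big(2\epsilon^2-\frac{\epsilon^3}{2\Phi_0}\Big)^{1/2}\cos\theta .
$$

The mean squares differ by $\epsilon^3/(4\Phi_0)$, and the third moments differ by $-3\epsilon^3/4$. Thus (16) starts at $\Phi_0$.

Keeping $\Phi$ away from zero therefore does not ensure observability of the PDE on short intervals. By Theorem 1, adding any nonzero multiple of the dither in Remark 2 to the input of Proposition 1 separates these two flows.
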